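# Nearest Neighbor Learning under Probabilistic Lipschitzness

Claude

*Autonomous unpublished manuscript*

## A proof by a union bound

**Abstract**

We revisit the sample complexity bounds of Urner and Ben-David for deterministic labels under Probabilistic Lipschitzness (PL). One union bound replaces the missing-mass lemma and Markov's inequality in their analysis of the Nearest Neighbor rule. It recovers their constant for every failure probability $\delta\le 1/2$, and it turns their factor $1/\delta$ into an additive $\ln(1/\delta)$. For $\delta>1/2$ it loses a factor of less than $1.9$, and we obtain the exact constant there only by the original computation. We also prove their lower bound directly, with twice the error and without the No-Free-Lunch theorem.

## 1 Introduction

The Nearest Neighbor rule predicts correctly at a point if the labels around that point agree and the sample comes close to it. Probabilistic Lipschitzness, introduced by Urner et al. [2011] and related to the margin exponent of Steinwart and Scovel [2007], limits how often the first condition fails. A proof of convergence under PL therefore has to show that a sample leaves little mass uncovered.

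Urner and Ben-David [2013] do this by dividing the domain into cubes. They invoke a lemma that computes the expected mass of the empty cubes and maximizes each cube's contribution (Shalev-Shwartz and Ben-David [2014], Lemma 19.2; see also Berend and Kontorovich [2011]). Markov's inequality then gives a tail bound. This is the simplest earlier proof that we know. The more general analysis of Chaudhuri and Dasgupta [2014] also passes through an expectation and Markov's inequality. Maurer [2022] obtains exponential bounds on the uncovered mass using martingales.

We keep the cubes and bound the failure probability directly. If the error is large, the sample has missed a union of cubes of large mass. There are finitely many such unions, and each is unlikely to be missed. This is the counting idea behind Occam's razor (Blumer et al. [1987]), applied to the possible empty regions instead of the possible classifiers. Related $\epsilon$-net arguments over grid boxes appear in Ben-David and Urner [2012].

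For the lower bound, we keep Urner and Ben-David's placement of a heavy point at the origin and light points on the opposite faces. We analyze it by the classical method of random labels (see Devroye et al. [1996], Chapter 14). Taking the light points from the standard checkerboard lattice avoids any integrality assumption. We claim no novelty for these tools, only for their use in shortening the two proofs. Neither proof relies on a cited result.

**Notation** The domain is $\mathcal X=[0,1]^d$ with the Euclidean norm. A task $P$ consists of a marginal $P_{\mathcal X}$ and a measurable labeling $l:\mathcal X\to\{0,1\}$. A classifier $h$ has error $\mathrm{Err}_P(h)=P_{\mathcal X}[h\ne l]$. Given a labeled sample $S$, the classifier $\mathrm{NN}(S)$ returns the label of a closest sample point, with any measurable rule for breaking ties.

## 2 Probabilistic Lipschitzness

**Definition** For deterministic labels, the inequality $|l(x)-l(y)|>\|x-y\|/\rho$ says that $x$ and $y$ have different labels and lie at distance less than $\rho$. The definition of Urner and Ben-David thus takes the following form.

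**Definition 1** (Probabilistic Lipschitzness)**.** Let $\phi:(0,\infty)\to[0,1]$. A task $P$ belongs to $\mathcal Q^d_{\phi,\mathrm{det}}$ if, for every $\rho>0$, the set
$$B_\rho=\big\{x:\ P_{\mathcal X}[\,y:\ \|x-y\|<\rho,\ l(y)\ne l(x)\,]>0\big\}$$
has mass at most $\phi(\rho)$.

We write $\phi^{-1}(t)$ for the least $\lambda>0$ with $\phi(\lambda)\ge t$. Statements that use this notation presuppose that such a least value exists.

**Rounding** For $\lambda=\phi^{-1}(\epsilon/2)$, the original proof uses $(\sqrt d/\lambda)^d$ cubes and leaves rounding implicit. We make it explicit and use $r=k^d$ cubes, where $k=\lceil\sqrt d/\lambda\rceil$ if $\phi$ is continuous at $\lambda$, and $k=\lfloor\sqrt d/\lambda\rfloor+1$ otherwise. Since $\phi<\epsilon/2$ to the left of $\lambda$, both choices give
$$\inf_{\rho>\sqrt d/k}\phi(\rho)\le\epsilon/2. \tag{1}$$

## 3 Learning under Probabilistic Lipschitzness

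**Upper bound** Part (b) below is Theorem 2 of Urner and Ben-David [2013], whose sample size is printed without rounding as
$$\frac{2}{\epsilon\,\delta\,\mathrm e}\left(\frac{\sqrt d}{\phi^{-1}(\epsilon/2)}\right)^d .$$

**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$, let $r$ be as above, and let $P\in\mathcal Q^d_{\phi,\mathrm{det}}$.*

*(a) For every $m\ge1$,*
$$\Pr_{S\sim P^m}\big[\mathrm{Err}_P(\mathrm{NN}(S))>\epsilon\big]\ \le\ 2^{r-1}\mathrm e^{-\epsilon m/2}.$$

*(b) If $m\ge 2r/(\epsilon\delta\mathrm e)$, this probability is at most $\delta$.*

**Lower bound** The next statement is their Theorem 3, with $2\epsilon$ in place of $\epsilon$ in the conclusion. As in their proof, $\phi$ is taken to be nondecreasing and the task may depend on $m$. The condition $\epsilon\le1/8$ is needed for $\phi^{-1}(8\epsilon)$ to exist.

**Theorem 3.** *Let $\phi$ be nondecreasing with $\phi(1)=1$, let $0<\epsilon\le1/8$, and suppose that*
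$$m<\frac{d}{32\epsilon}\left(\frac1{\phi^{-1}(8\epsilon)}\right)^{d-1}.$$
*Then every learner $\mathcal A$ has $\mathbb E_{S\sim P^m}[\mathrm{Err}_P(\mathcal A(S))]>2\epsilon$ on some task $P\in\mathcal Q^d_{\phi,\mathrm{det}}$.*

**Faster learning at high confidence** By Theorem 2(a), a sample of size
$$m\ \ge\ \frac2\epsilon\Big((r-1)\ln2+\ln\frac1\delta\Big) \tag{2}$$
suffices for every $\delta\in(0,1)$. For $\phi(\lambda)=\min\{1,\lambda^n\}$ with $d$ and $n$ fixed, the sample complexity is therefore
$$O\!\left(\Big(\frac1\epsilon\Big)^{\frac{d+n}{n}}+\frac1\epsilon\ln\frac1\delta\right),\qquad\text{compared with the earlier}\qquad O\!\left(\frac1\delta\Big(\frac1\epsilon\Big)^{\frac{d+n}{n}}\right).$$

## 4 Discussion

The union bound needs no expected missing mass, no optimization over the masses of the cubes, and no Markov inequality. It gives the original constant whenever $\delta\le1/2$. This covers the whole confidence range in the definition of PAC learning used by Kearns and Vazirani [1994].

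The simplification falls short for $\delta>1/2$, where the guarantee is allowed to fail more often than it holds. There (2) can exceed $2r/(\epsilon\delta\mathrm e)$, by a factor of at most $\mathrm e\ln2<1.9$. We have no simpler way to remove this factor. To establish Theorem 2(b) for all $\delta$, we reproduce the original computation for this range at the end of the appendix.

## A Proofs

*Proof of Theorem 3.* Put $\lambda=\phi^{-1}(8\epsilon)\le1$ and $q=\lfloor\sqrt2/\lambda\rfloor\ge1$. Then $1/\lambda<(q+1)/\sqrt2\le q+\frac12$.

Split the vectors in $\{0,\dots,q\}^d$ that have a coordinate equal to $q$ into two classes, by the parity of their coordinate sum. Let $G$ be a largest class, scaled by $1/q$. Points of $G$ have norm at least $1$, and distinct points are at distance at least $\sqrt2/q\ge\lambda$. By convexity of $t^{d-1}$,
$$|G|\ \ge\ \frac{(q+1)^d-q^d}{2}\ =\ \frac d2\int_q^{q+1}t^{d-1}\,\mathrm dt\ \ge\ \frac d2\Big(q+\frac12\Big)^{d-1}\ \ge\ \frac{d}{2\lambda^{d-1}}\ >\ 16\epsilon m .$$

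Give the origin mass $1-8\epsilon$ and each point of $G$ mass $8\epsilon/|G|$. Every labeling then satisfies Definition 1:

- For $\rho\le\lambda$, the set $B_\rho$ has mass $0$.
- For $\lambda<\rho\le1$, it excludes the origin, so its mass is at most $8\epsilon\le\phi(\rho)$.
- For $\rho>1$, we have $\phi(\rho)=1$.

Label the points of $G$ by independent fair coins, and all other points by $0$. A given point of $G$ is absent from the sample with probability at least $1-8\epsilon m/|G|>1/2$. Given that it is absent, its label is independent of the learner's output, so it is misclassified with probability $1/2$. The expected error, averaged over labelings, thus exceeds $8\epsilon\cdot\frac12\cdot\frac12=2\epsilon$. Some labeling attains at least this average. □

*Proof of Theorem 2.* (a) Partition $\mathcal X$ into $r=k^d$ cubes of diameter $s=\sqrt d/k$, and let $U(S)$ be the union of the cubes that contain no sample point. The set $B=\bigcap_{\rho>s}B_\rho$ has mass at most $\epsilon/2$ by (1).

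Fix $x\notin B$. With probability one, all sample points within distance $s$ of $x$ have label $l(x)$. If also $x\notin U(S)$, every nearest neighbor of $x$ is such a point, so $x$ is classified correctly. By Fubini's theorem, almost every sample therefore satisfies
$$\mathrm{Err}_P(\mathrm{NN}(S))\ \le\ \epsilon/2+P_{\mathcal X}[U(S)]. \tag{3}$$

Call a union of cubes *heavy* if its mass exceeds $\epsilon/2$. By (3), an error above $\epsilon$ means that the sample misses a heavy union, and hence an inclusion-minimal one. There are at most $2^{r-1}$ minimal heavy unions, since two unions that differ only in the first cube cannot both be minimal. Each is missed with probability at most $(1-\epsilon/2)^m\le\mathrm e^{-\epsilon m/2}$. The union bound proves (a).

(b) Since $\ln u\le u/\mathrm e$, we have $\epsilon m/2\ge r/(\delta\mathrm e)\ge r\ln(1/\delta)$. For $\delta\le1/2$, part (a) then bounds the failure probability by
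$$2^{r-1}\delta^r=\delta\,(2\delta)^{r-1}\le\delta .$$

For $\delta>1/2$ we use the computation of Urner and Ben-David [2013]. Let $p_1,\dots,p_r$ be the masses of the cubes. By (3), Markov's inequality and $t\mathrm e^{-t}\le1/\mathrm e$, the failure probability is at most
$$\frac2\epsilon\sum_{i=1}^r p_i(1-p_i)^m\ \le\ \frac2\epsilon\sum_{i=1}^r p_i\,\mathrm e^{-mp_i}\ \le\ \frac{2r}{\epsilon\, m\,\mathrm e}\ \le\ \delta. \qquad □$$
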